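# The Exact Memory of Regular Payoff Dynamics for Generalized Nash Equilibrium Seeking over Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Martinez-Piazuelo, Ocampo-Martinez, and Quijano steer a class of contractive population games to a generalized Nash equilibrium by means of $P$ networked payoff providers. Each provider has $2m$ states, where $m$ counts the aggregates and the equality constraints. We determine how far this memory can be reduced. For every connected undirected network whose providers exchange their states, we give a necessary and sufficient condition on the individual state dimensions. Necessity covers nonlinear designs, under a rank condition on the coupling and a regularity condition at one rest point. Sufficiency follows from a $\delta$-antipassive model that spreads a coded price over the network and stabilizes the same games under the same revision protocols. On a $\kappa$-connected network, $m+\lceil m/\kappa\rceil$ states per provider suffice. The least total order is a partition invariant of the graph and lies between $Pm$ and $(\lfloor 3P/2\rfloor-1)m$.

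## I. INTRODUCTION

Let a society consist of $P\ge2$ populations, indexed by $\mathcal P=\{1,\dots,P\}$. Population $k$ has $n^k$ strategies and mass $M^k>0$. Its strategic distribution is a point $x^k$ of $\Delta^k=\{z\in\mathbb R^{n^k}_{\ge0}:\mathbf 1^\top z=M^k\}$, and $x=\operatorname{col}(x^k)$ lies in $\Delta=\prod_k\Delta^k$. The agents of population $k$ revise their strategies in response to a payoff vector $p^k$, which is issued by a *payoff provider*. The providers are the nodes of a graph $\mathcal G$, and $N[k]$ consists of $k$ and its neighbors.

**Definition 1 (Networked PDM):** A networked payoff dynamics model (PDM) is a system
$$\dot q^k=\mathcal W^k(q^{N[k]},x^k),\qquad p^k=\mathcal H^k(q^{N[k]},x^k),\qquad k\in\mathcal P,$$
where $q^k\in\mathbb R^{d_k}$ and $q^{N[k]}=\operatorname{col}(q^j)_{j\in N[k]}$. Both maps are Lipschitz, and $\mathcal H^k$ is $C^1$. The *profile* of the PDM is $(d_k)_{k\in\mathcal P}$, and its *order* is $d=\sum_kd_k$.

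We study the games of Martinez-Piazuelo, Ocampo-Martinez, and Quijano [1].

**Standing Assumption 1:** The fitness vectors are $f^k(x)=\tilde f^k(x^k)-C^{k\top}Cx$, where $C=[C^1,\dots,C^P]$ has $r$ rows. Each $\tilde f^k$ is $C^1$ and Lipschitz, and $\zeta^\top D\tilde f^k(x^k)\zeta\le0$ for all $x^k,\zeta$.

**Standing Assumption 2:** The feasible set is $\mathcal X=\{x\in\Delta:Ax=b\}$, where $A=[A^1,\dots,A^P]$ has $c$ rows and $b=\sum_kb^k$. It contains a strictly positive point. Moreover, $A$ maps $T=\prod_kT^k$ onto $\mathbb R^c$, where $T^k=\{\xi\in\mathbb R^{n^k}:\mathbf 1^\top\xi=0\}$.

**Standing Assumption 3:** The graph $\mathcal G$ is undirected and connected.

The PDM of [1, Eq. (1)] is written for a digraph, but it contains both the Laplacian and its transpose. It thus uses each link in both directions, and it is a networked PDM on the underlying undirected graph.

**Definition 2 (GNE):** A generalized Nash equilibrium is a point $x\in\arg\max_{z\in\mathcal X}z^\top f(x)$. The set of these points is $\mathrm{GNE}(f)$.

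Put $m=r+c\ge1$, $B^k=[C^{k\top},A^{k\top}]^\top$, $\bar b^k=\operatorname{col}(0_r,b^k)$, and $J=\operatorname{diag}(I_r,0_{c\times c})$. By linear programming duality, $x\in\Delta$ is a GNE if and only if some *price* $\lambda\in\mathbb R^m$ satisfies
$$x^k\in\arg\max_{z\in\Delta^k}z^\top\big(\tilde f^k(x^k)-B^{k\top}\lambda\big)\quad\forall k,\tag{1a}$$
$$\sum_k(B^kx^k-\bar b^k)=J\lambda.\tag{1b}$$

*Problem statement:* The PDM of [1] has order $2Pm$, and its reduced-order form has order $(2P-1)m$. We ask which profiles are possible at all. A provider that knew the whole game could have an equilibrium built in, so the question concerns providers whose local fitness functions are private.

**Definition 3 (Exact design):** Fix $\mathcal G$, $\Delta$, and all $B^k,\bar b^k$. A *design* assigns to every $(\tilde f^k)_{k\in\mathcal P}$ a networked PDM of a fixed profile, in which $\mathcal W^k$ and $\mathcal H^k$ do not depend on $\tilde f^j$ for $j\ne k$. A *rest point* is a pair $(x,q)$ with $\mathcal W(q,x)=0$ and $x\in\arg\max_{z\in\Delta}z^\top\mathcal H(q,x)$. The design is *exact* if every game has a rest point and all its rest points have $x\in\mathrm{GNE}(f)$.

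Our contributions are as follows. All lower bounds assume $B^kT^k=\mathbb R^m$ for every $k$, which holds generically when $n^k>m$.

- i) We characterize the profiles of exact designs that are regular at one rest point (Definition 6). Each such profile is attained by a $\delta$-antipassive design with the stability guarantee of [1] (Theorem 1). Stability under all the protocols of [1] therefore needs no additional memory.
- ii) We compute the least order of these designs on every graph (Corollary 1). If each provider must read the price from its own state, as in [1], the order is at least $(2P-1)m$ (Proposition 2).
- iii) For possibly irregular designs with a Lipschitz branch of rest points, we prove a second lower bound (Proposition 3). It equals the regular optimum on trees and on graphs with a node adjacent to all others.

*Related work:* The passivity framework comes from [2], [3], and the PDM of [1] builds on proportional-integral consensus [4]. Recent primal-dual schemes such as [5] also keep a multiplier and an auxiliary variable at each node. The scheme in [6] instead gives up consensus on the multipliers, which (1) requires. For distributed optimization, [7] excludes one state per node and coordinate among linear algorithms that are homogeneous across nodes and coordinates. We assume neither linearity nor homogeneity.

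Our lower bounds use the splicing idea from the theory of message spaces [8], whose network version appears in [9]. That theory counts equilibrium messages. We also use the fact that a provider has only as many rest equations as states, which yields conditions on individual providers.

The closest combinatorial work concerns equality testing by local broadcast [10], [11]. It gives cut bounds and relates uncoded protocols to weakly connected dominating sets, but involves no dynamics. Our partition inequalities express weak partition connectivity of hypergraphs [12], which also occurs in list decoding [13]. Choosing coding coefficients generically is standard in network coding [14].

*Notation:* For $R\subseteq\mathcal P$ and $a\in\mathbb Z^P$, let $N[R]=\bigcup_{k\in R}N[k]$ and $a(R)=\sum_{k\in R}a_k$. The orthogonal projection onto $T^k$ is $\Pi^k$. Connectivity means vertex connectivity. All proofs are in the Appendix.

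## II. PROPOSED PAYOFF DYNAMICS MODEL (PDM)

Instead of copying the price, our providers store a few linear combinations of it. Each closed neighborhood must hold enough of them to recover the price, and their consistency must be verifiable locally.

**Definition 4 (Local code):** Let $\mathcal D$ be a finite set of *symbols*, each owned by a provider. Let $\mathcal O_k$ be the symbols owned by $k$, and let $\mathcal D_k=\bigcup_{j\in N[k]}\mathcal O_j$. A *local code* is a real matrix $Z$ with columns indexed by $\mathcal D$ such that:

- its rows, called *checks*, are linearly independent, and each is assigned to a provider $k$ and supported on $\mathcal D_k$;
- $\dim\ker Z=m$;
- for every $k$, no nonzero vector of $\ker Z$ vanishes on $\mathcal D_k$.

Its *type* is $(a,h)$, where $a_k=|\mathcal O_k|$ and $h_k$ is the number of checks assigned to $k$. We fix a $|\mathcal D|\times m$ matrix $G$ with range $\ker Z$, and denote its rows by $g_e^\top$.

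Call a pair $(a,h)\in\mathbb Z_{\ge0}^P\times\mathbb Z_{\ge0}^P$ *feasible* if
$$a(N[R])\ge m+h(R)\quad\text{for all nonempty }R\subseteq\mathcal P,\quad\text{with equality for }R=\mathcal P.\tag{2}$$
Adding one to both $a_k$ and $h_k$ preserves feasibility.

**Lemma 1:** A local code of type $(a,h)$ exists if and only if $(a,h)$ is feasible.

**Lemma 2:** If $(\hat a,\hat h)$ is feasible, then there is a local code with $h\le\hat h$ such that:

- i) for every $k$, the vectors $g_e$, $e\in\mathcal O_k$, are linearly independent;
- ii) some provider owns fewer than $m$ symbols;
- iii) either $Z$ has no rows, or $K=Z^\top Z$ satisfies $K_{\mathcal D\setminus Y,Y}\ne0$ for all nonempty $Y\subsetneq\mathcal D$.

Fix such a code. The vectors $g_e$, $e\in\mathcal D_k$, span $\mathbb R^m$. Hence we can choose $\mathcal F_k\subseteq\mathcal D_k\setminus\mathcal O_k$ so that the vectors indexed by $\mathcal O_k\cup\mathcal F_k$ form a basis.

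Provider $k$ stores a state $\mu_e$ for each $e\in\mathcal O_k$, a state $y_e^k$ for each $e\in\mathcal F_k$, and one entry of a vector $w$ for each of its checks. This makes $m+h_k$ states. It computes $\lambda^k\in\mathbb R^m$ and $s^k\in\mathbb R^{\mathcal O_k\cup\mathcal F_k}$ from the local linear system
$$\sum_{e\in\mathcal O_k\cup\mathcal F_k}s_e^kg_e=B^kx^k-\bar b^k-\tfrac1PJ\lambda^k,\tag{3a}$$
$$g_e^\top\lambda^k=\mu_e\ \ (e\in\mathcal O_k),\qquad g_e^\top\lambda^k=2\mu_e-y_e^k+s_e^k\ \ (e\in\mathcal F_k).\tag{3b}$$
Given gains $\gamma_e>0$, the proposed PDM is
$$\dot y_e^k=s_e^k+\mu_e-y_e^k\qquad(e\in\mathcal F_k),\tag{4a}$$
$$\gamma_e\dot\mu_e=s_e^k+\sum_{j:\,e\in\mathcal F_j}(y_e^j-\mu_e)-(Z^\top w)_e\qquad(e\in\mathcal O_k),\tag{4b}$$
$$\dot w=Z\mu,\tag{4c}$$
$$p^k=\tilde f^k(x^k)-B^{k\top}\lambda^k.\tag{4d}$$

Since $\mathcal G$ is undirected, every equation involves only the states of one closed neighborhood. The state $y_e^k$ reports the demand $s_e^k$ to the owner of symbol $e$. By (3b), provider $k$ reads that symbol as $\mu_e+\dot y_e^k$. The derivative term compensates for the reporting lag and makes the PDM $\delta$-antipassive.

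**Lemma 3:** System (3) has a unique solution, which is affine in $(q^{N[k]},x^k)$. There is an affine map $\bar q$ such that $\mathcal W(q,x)=0$ if and only if $q=\bar q(x,\lambda)$ for some $\lambda$ satisfying (1b). In that case $\lambda^k=\lambda$ for all $k$.

## III. STABILITY AND MINIMALITY ANALYSIS

As in [1], we take the large-population limit and describe the agents by an evolutionary dynamics model (EDM).

**Definition 5 (Admissible EDM):** Let $\mathcal V$ be Lipschitz, with $\mathcal V(x,p)$ in the tangent cone of $\Delta$ at $x$. The EDM $\dot x=\mathcal V(x,p)$ is *admissible* if:

- $\mathcal V(x,p)=0$ exactly when $x\in\arg\max_{z\in\Delta}z^\top p$;
- there are a $C^1$ function $S_{\rm EDM}(x,p)\ge0$ and a function $\sigma(x,p)\ge0$, both vanishing exactly where $\mathcal V$ does, such that $\dot S_{\rm EDM}\le-\sigma+\dot p^\top\dot x$ for every $\dot p$.

These are the EDMs of [1, Theorem 1]. There $\sigma$ may also depend on $\dot p$. However, the inequality forces $\nabla_pS_{\rm EDM}=\mathcal V$, so $\sigma$ can be replaced by its value at $\dot p=0$.

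A PDM is *$\delta$-antipassive* if some $C^1$ function $S_{\rm PDM}(q,x)\ge0$ vanishes exactly where $\mathcal W$ does and satisfies $\dot S_{\rm PDM}\le-\dot x^\top\dot p$ for every $\dot x$. Let $\Gamma=\operatorname{diag}(\gamma_e)$.

**Lemma 4:** The PDM (4) is $\delta$-antipassive. Specifically, $S_{\rm PDM}=\frac12(\dot\mu^\top\Gamma\dot\mu+\|\dot y\|^2+\|\dot w\|^2)$, viewed as a function of $(q,x)$, satisfies
$$\dot S_{\rm PDM}\le-\dot x^\top\dot p-\|\ddot y\|^2-\tfrac1P\sum_k\|J\dot\lambda^k\|^2.\tag{5}$$

**Lemma 5:** For almost every $\gamma\in\mathbb R_{>0}^{\mathcal D}$, the following holds. If $Kz=\omega^2\Gamma z$ with $\omega>0$ and some entry of $z$ is zero, then $z=0$.

**Proposition 1:** The design (4) is exact. For every game, its set $\mathcal E$ of rest points is compact and projects onto $\mathrm{GNE}(f)$. If $\gamma$ is as in Lemma 5, then under every admissible EDM the set $\mathcal E$ is asymptotically stable and attracts all bounded trajectories.

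We turn to lower bounds, for which we need the following condition.

**Rank condition:** $B^kT^k=\mathbb R^m$ for all $k\in\mathcal P$.

The bounds use only the *test games* $\tilde f^k(x^k)=\theta^k-x^k$, $\theta\in T$. Let $\Theta$ be the set of $\theta$ whose unique GNE is strictly positive. For a given design, put
$$F(x,q,\theta)=\operatorname{col}(\mathcal W^k,\Pi^k\mathcal H^k)_{k\in\mathcal P}.$$
The zeros of $F$ with $x>0$ are the rest points with $x>0$. Derivatives in $x$ are taken along $T$.

**Definition 6 (Regular design):** An exact design is *regular* if, for some $\theta\in\Theta$ and one of its rest points, $F$ is $C^1$ nearby, $DF$ has constant rank nearby, and $D_{(x,q)}F$ has that same rank at the point.

**Lemma 6:** Under the rank condition, an exact design is regular in each of the following cases:

- i) $F$ is affine, as it is for (4) and for the PDM of [1];
- ii) near a rest point with $\theta\in\Theta$, both $F$ and some admissible EDM are $C^1$, and the closed-loop Jacobian on $T\times\mathbb R^d$ is nonsingular at that point.

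The Jacobian in ii) is nonsingular whenever the rest point is exponentially stable.

**Proposition 2:** Assume the rank condition, and consider an exact regular design.

- i) We have $d_k\ge m$ for all $k$, and $(a,(d_k-m)_{k\in\mathcal P})$ is feasible for some $a$.
- ii) If the outputs have the form $\tilde f^k(x^k)-B^{k\top}\phi^k(q^k)$, with $\phi^k$ independent of $\tilde f^k$, then $d\ge(2P-1)m$.

The outputs in [1] have the form in ii), and the bound equals the reduced order obtained there.

For a partition of $\mathcal P$ into $t$ classes, let $\pi_v$ be the number of classes that meet $N[v]$. Let $\tau_m(\mathcal G)$ be the least value of $a(\mathcal P)$ over all $a\in\mathbb Z^P_{\ge0}$ such that
$$\sum_va_v(\pi_v-1)\ge m(t-1)\quad\text{for every partition}.\tag{6}$$
Define $\tau_m^{\rm cut}(\mathcal G)$ in the same way, using only partitions with $t=2$.

**Proposition 3:** Assume the rank condition. Suppose that an exact design has rest points $(x(\theta),q(\theta))$ with $q(\cdot)$ Lipschitz on a nonempty open subset of $\Theta$. Then
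$$d\ge(P-1)m+\tau_m^{\rm cut}(\mathcal G)\ge(P-1)m+\tfrac12\tau_m(\mathcal G).$$

We can now state the main result.

**Theorem 1:** Under the standing assumptions and the rank condition, the following are equivalent for a profile $(d_k)_{k\in\mathcal P}$.

- i) Some exact regular design has this profile.
- ii) All $d_k\ge m$, and some $a\in\mathbb Z_{\ge0}^P$ satisfies
$$a(N[R])\ge m+\sum_{k\in R}(d_k-m)$$
for all nonempty $R\subseteq\mathcal P$, with equality for $R=\mathcal P$.
- iii) Some exact regular design with this profile is $\delta$-antipassive for every game, and its set of rest points projects onto $\mathrm{GNE}(f)$ and is asymptotically stable under every admissible EDM.

**Corollary 1:** Under the same assumptions, the least order of an exact regular design is
$$d^*=(P-1)m+\tau_m(\mathcal G).$$
Moreover:

- i) $Pm\le d^*\le(\lfloor3P/2\rfloor-1)m$.
- ii) If some node is adjacent to all others, then $d^*=Pm$. On a tree with matching number $\nu$, we have $d^*=(P-1+\nu)m$, so paths attain the upper bound in i). In both cases $\tau_m^{\rm cut}=\tau_m$.
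- iii) If $\mathcal G$ is $\kappa$-connected, then $m+\lceil m/\kappa\rceil$ states per provider suffice. If all degrees are at most $\kappa$, then $d^*\ge(P-1)(m+m/\kappa)$.

Thus, on large $\kappa$-regular, $\kappa$-connected networks, such as cycles and hypercubes, the factor $2$ in [1] can be lowered to $1+1/\kappa$ and no further, up to rounding and a factor $1-1/P$.

**Remark 1:** The proof of Proposition 2 also applies to one-way links, with $N[k]$ the closed in-neighborhood. On a directed cycle, summing (2) over singletons gives $a(\mathcal P)\ge(P-1)m$, and hence $d\ge(2P-2)m$. We do not claim a matching construction for digraphs.

## IV. AN ILLUSTRATIVE EXAMPLE

Let $\mathcal G$ be the four-cycle, and take $r=c=1$. Providers 1, 2, and 3 own one symbol each, with
$$(\mu_1,\mu_2,\mu_3)=(\lambda_1,\lambda_1+\lambda_2,\lambda_2)$$
at rest. Every provider sees at least two symbols and can decode $\lambda$. Provider 2 holds the only check, $\mu_1-\mu_2+\mu_3$. The profile is $(2,3,2,2)$, so the order is 9, which meets the bound in Corollary 1 iii). The two models of [1] have orders 16 and 14. Coding matters here, because storing whole copies of $\lambda$ in (4) needs two owners and gives order at least 10.

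The congestion game of [1] has the same underlying graph, with $m=5$. The pair $a=(2,2,2,2)$, $h=(1,1,1,0)$ is feasible, so 23 states replace the 40 (reduced: 35) used there. Under the rank condition, 23 is optimal among regular designs. That particular game has too few strategies to satisfy the rank condition, so only the upper bound applies to it.

Finally, regularity cannot be deleted from Theorem 1 i). The following construction uses the sphere argument of [15], [16]; see also [11]. Take $m=9$, for which regular designs on the four-cycle need at least 41 states.

Provider $k$ stores a block $u_k\in\mathbb R^3$. Write $\Sigma=\sum_iu_i$. Each provider misses exactly one block $u_j$, and replaces it by minus the sum of the other three, which equals $u_j-\Sigma$. It uses the first three blocks of the completed list as its price in (4d). It can also compute $\|\sum_iiu_i-j\Sigma\|^2$.

Provider 1 stores one more scalar, and providers 4, 1, and 2 require their computed values to equal it. A quadratic in $j$ that takes the same value three times is constant. Hence $\Sigma=0$, and all prices agree. Providers 1, 2, and 3 also store and verify the successive partial sums in (1b), and provider 4 verifies (1b) itself.

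Let every entry of $\mathcal W^k$ be the distance from $(q^{N[k]},x^k)$ to the closed set defined by the requirements of provider $k$. This design is exact and has order $12+1+27=40$. No stability is claimed for it.

## V. CONCLUDING REMARKS

Under the rank condition, we have found all memory profiles of exact regular designs on connected undirected networks. Each is attained by a $\delta$-antipassive PDM with the stability guarantee of [1]. Unlike the PDM of [1], ours requires the graph to be known when the code is chosen, and we have not estimated its convergence rate. The exact profiles for one-way links remain open, as does the question of whether an irregular but asymptotically stable design can have order below $d^*$.

## APPENDIX

For a pair satisfying the inequalities in (2), call a nonempty set *tight* if its inequality is an equality. The map $R\mapsto a(N[R])$ is submodular. Therefore the union and the intersection of two intersecting tight sets are tight.

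### A. Proof of Lemma 1

Consider a local code and a nonempty set $R$. The $h(R)$ checks of $R$ are independent and are supported on the $a(N[R])$ symbols visible to $R$. The restriction of $\ker Z$ to these symbols has dimension $m$ and is annihilated by those checks. This gives the inequality in (2). Equality for $R=\mathcal P$ is the rank-nullity theorem.

Conversely, let $(a,h)$ be feasible. Give provider $j$ a total of $h_j$ rows, with independent indeterminates on $\mathcal D_j$ and zeros elsewhere. Fix $k$ and append $m$ more such rows at provider $k$. The resulting matrix is square.

A nonempty set of rows whose providers form the set $R$ has at most $h(R)+m$ members and meets $a(N[R])$ columns. By Hall's theorem, the rows can be matched to the columns. The determinant is therefore a nonzero polynomial.

It follows that almost every $Z$ with this pattern has a nonsingular completion for every $k$. Such a $Z$ has independent rows and an $m$-dimensional kernel. A kernel vector that vanishes on $\mathcal D_k$ is also annihilated by the appended rows, so it is zero. ∎

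### B. Proof of Lemma 2

Among feasible pairs with $h\le\hat h$, choose one that minimizes $a(\mathcal P)$. Choose $Z$ generically as in the preceding proof. We may also require $K_{ee'}\ne0$ whenever $e,e'\in\mathcal D_k$ for some $k$ with $h_k>0$, since each such entry is a nonzero polynomial.

i) Otherwise, some coordinate $\mu_e$ equals, on $\ker Z$, a linear combination of other coordinates with the same owner. Substitute this combination into every check, delete $e$, and discard redundant checks. Symbols with the same owner are visible to the same providers, so the result is a local code. It has fewer symbols and no more checks at any provider. By Lemma 1, this contradicts minimality.

ii) By i), all $a_k\le m$. Suppose that all $a_k=m$, and let $R_0$ be a minimal tight set. Since $h(R_0)=m(|N[R_0]|-1)>0$, some $k\in R_0$ has $h_k>0$. By minimality of $a(\mathcal P)$, decreasing both $a_k$ and $h_k$ by one must destroy feasibility. Hence some tight $R$ has $k\in N[R]\setminus R$.

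This $R$ is disjoint from $R_0$, since otherwise $R\cap R_0$ would be a smaller tight set. Also, $N[R]\cap N[R_0]$ contains both $k$ and a neighbor of $k$ in $R$. Thus
$$h(R\cup R_0)=m\big(|N[R]|+|N[R_0]|-2\big)\ge m\,|N[R\cup R_0]|,$$
which contradicts (2).

iii) Suppose that some $h_k>0$ and that $K_{\mathcal D\setminus Y,Y}=0$. By the choice of $Z$, each $\mathcal D_j$ with $h_j>0$ lies inside $Y$ or inside its complement. By symmetry, assume $\mathcal D_k\subseteq Y$. If $\mu\in\ker Z$, then setting its $Y$-entries to zero gives another kernel vector. That vector vanishes on $\mathcal D_k$, so it is zero. Hence $g_e=0$ for all $e\notin Y$, contrary to i). ∎

### C. Proof of Lemma 3

System (3) is square in $(\lambda^k,s^k)$. For a solution of its homogeneous version, multiplying (3a) by $\lambda^{k\top}$ gives
$$\sum_{e\in\mathcal F_k}(s_e^k)^2=-\tfrac1P\|J\lambda^k\|^2.$$
So $s_e^k=0$ on $\mathcal F_k$. Then (3b) gives $\lambda^k=0$, and (3a) gives $s^k=0$. This proves unique solvability.

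Suppose $\mathcal W=0$. By (4c), $\mu=G\lambda$ for some $\lambda$. By (4a), $y_e^k=\mu_e+s_e^k$, so (3b) gives $\lambda^k=\lambda$. Extend each $s^k$ by zeros to $\mathcal D$. Then (4b) reads $\sum_ks^k=Z^\top w$. Multiplying by $G^\top$ and using (3a) gives (1b).

Conversely, let $(x,\lambda)$ satisfy (1b). Put $\mu=G\lambda$, obtain $s^k$ from (3a) with $\lambda^k=\lambda$, and put $y_e^k=\mu_e+s_e^k$. Then $\sum_ks^k\in\ker G^\top=\operatorname{range}Z^\top$, which determines a unique $w$. These formulas are affine in $(x,\lambda)$ and define $\bar q$. ∎

### D. Proof of Lemma 4

First set $\bar b^k=0$. For $e\in\mathcal F_k$, we have $y_e^k=\mu_e+s_e^k-\dot y_e^k$ and $g_e^\top\lambda^k=\mu_e+\dot y_e^k$. Hence
$$\mu_e(y_e^k-\mu_e)+y_e^k\dot y_e^k=s_e^k\,g_e^\top\lambda^k-(\dot y_e^k)^2.$$
Sum these identities and use (3), (4b), and (4c). The terms in $Z$ cancel, leaving
$$\mu^\top\Gamma\dot\mu+y^\top\dot y+w^\top\dot w=\sum_k\Big(\lambda^{k\top}B^kx^k-\tfrac1P\|J\lambda^k\|^2\Big)-\|\dot y\|^2.$$
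For arbitrary $\bar b^k$, the time derivatives of all signals satisfy (3) and (4a)–(4c) with $\bar b^k=0$ and input $\dot x$. The identity therefore applies to them. Finally, (4d) and contractivity give $\dot\lambda^{k\top}B^k\dot x^k\le-\dot x^{k\top}\dot p^k$. This proves (5). ∎

### E. Proof of Lemma 5

If $Z$ has no rows, the claim is immediate. Otherwise, consider unit solutions $z$ whose support is a fixed nonempty $Y\subsetneq\mathcal D$. Then $z_Y$ lies in $\ker K_{\mathcal D\setminus Y,Y}$, which is a proper subspace by Lemma 2 iii). So $(z_Y,\omega)$ lies in a manifold of dimension at most $|Y|-1$.

For $e\in Y$, the gain $\gamma_e=(Kz)_e/(\omega^2z_e)$ is a smooth function of $(z_Y,\omega)$. Thus $\gamma_Y$ lies in a null subset of $\mathbb R^Y$. There are finitely many sets $Y$. ∎

### F. Proof of Proposition 1

By Lemma 3, $\mathcal E$ consists of the points $(x,\bar q(x,\lambda))$ with $(x,\lambda)$ solving (1). It therefore projects onto $\mathrm{GNE}(f)$. That set is nonempty, because a continuous variational inequality on a nonempty compact convex set has a solution.

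In (1), write $\lambda=\operatorname{col}(Cx,\psi)$. Then (1a) gives $\psi^\top(Az-b)\ge(z-x)^\top f(x)$ for all $z\in\Delta$. The right side is uniformly bounded. By Standing Assumption 2, $A\Delta-b$ contains a ball around zero. So $\psi$ is bounded, and the closed set $\mathcal E$ is compact.

The function $U=S_{\rm EDM}+S_{\rm PDM}$ is continuous and nonnegative, and it vanishes exactly on $\mathcal E$. By (5),
$$\dot U\le-\sigma-\|\ddot y\|^2-\tfrac1P\sum_k\|J\dot\lambda^k\|^2.$$
Hence $\mathcal E$ is Lyapunov stable, and trajectories starting near it are bounded.

Consider a trajectory inside the limit set of a bounded trajectory. It is bounded, and $U$ is constant along it. Thus $\dot x=0$, $\ddot y=0$, and $J\dot\lambda^k=0$. By (3a), every $s^k$ is constant. By boundedness, $y$ is constant. Then (4a) shows that $\mu_e$ is constant for all $e\in\bigcup_k\mathcal F_k$, and this set is nonempty by Lemma 2 ii).

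Differentiating (4b) now gives $\Gamma\ddot\mu=-K\mu$. A bounded solution is a constant plus finitely many sinusoids. Each vector coefficient of a sinusoid of frequency $\omega>0$ solves $Kz=\omega^2\Gamma z$ and has a zero entry. It vanishes by Lemma 5. So $\mu$ is constant, $K\mu=0$, and $\dot w=Z\mu=0$. The limit set therefore lies in $\mathcal E$. ∎

### G. Test games and proof of Lemma 6

A strictly positive $x\in\Delta$ is the GNE of the test game $\theta$ if and only if some $\lambda$ satisfies
$$\theta^k=\Pi^k(x^k+B^{k\top}\lambda)\quad\forall k,\qquad\sum_k(B^kx^k-\bar b^k)=J\lambda.\tag{7}$$
The homogeneous version, for $\xi,\vartheta\in T$ and $\ell\in\mathbb R^m$, is
$$\vartheta^k=\xi^k+\Pi^kB^{k\top}\ell\quad\forall k,\qquad\sum_kB^k\xi^k=J\ell.\tag{8}$$
By the rank condition, $\Pi^kB^{k\top}$ is injective. So any one pair $(x^k,\theta^k)$ determines $\lambda$, and any one pair $(\xi^k,\vartheta^k)$ determines $\ell$.

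If $\vartheta=0$ in (8), then $\|\xi\|^2+\ell^\top J\ell=0$, so $\xi=0$ and then $\ell=0$. The square system (7) thus determines $(x,\lambda)$ as an affine function of $\theta$. It follows that $\Theta$ is open. It is nonempty by Standing Assumption 2.

In case i) of Lemma 6, $DF$ is constant. Since $F=0$ is solvable for every $\theta\in\Theta$, the range of $D_\theta F$ lies in that of $D_{(x,q)}F$. The two required ranks therefore agree.

In case ii), $\mathcal V$ vanishes whenever all $\Pi^kp^k=0$. At the rest point, its derivative in $x$ is therefore zero, and its derivative in $p$ factors through the projections $\Pi^k$. The closed-loop Jacobian then factors through the square matrix $D_{(x,q)}F$. This matrix must be invertible, and it remains so nearby. ∎

### H. Proof of Proposition 2

Let $\mathcal K=\ker DF$ at the regular point. Write its elements as $(\xi,\eta,\vartheta)$, the variations of $(x,q,\theta)$. By the constant rank theorem, $\mathcal K$ is the tangent space to the zero set of $F$. By exactness, nearby zeros satisfy (7). Hence each element of $\mathcal K$ satisfies (8) for a unique $\ell$.

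Regularity implies that every $\vartheta\in T$ occurs in $\mathcal K$. Every $\ell\in\mathbb R^m$ extends to a solution of (8), and $\vartheta$ determines that solution. So every $\ell$ occurs as well.

*Step 1: counting equations.* The $k$-th block of the equations defining $\mathcal K$ has the form
$$Q^k\eta^{N[k]}+L^k(\xi^k,\vartheta^k)=0,$$
with values in a space of dimension $d_k+n^k-1$.

Take a pair in $\ker L^k$ and set all other variables to zero. This gives an element of $\mathcal K$. Since the pair of another provider is zero, $\ell=0$. Then (8) gives $\vartheta^k=\xi^k$ and $B^k\xi^k=0$. Consequently
$$\dim\ker L^k\le n^k-1-m,\qquad\operatorname{rank}L^k\ge n^k-1+m.$$
Thus $d_k\ge m$, and the condition $Q^k\eta^{N[k]}\in\operatorname{range}L^k$ amounts to at most $d_k-m$ linear equations on $\eta^{N[k]}$. The common solution space $E$ of these equations, over all $k$, is the projection of $\mathcal K$ onto $\eta$.

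*Step 2: local decoding.* If an element of $\mathcal K$ has $\eta^{N[k]}=0$, then its $k$-th pair lies in $\ker L^k$. So $\vartheta^k=\xi^k$ and $\ell=0$. It follows that $\ell$ is a surjective linear function of $\eta\in E$, which vanishes whenever some $\eta^{N[k]}$ does.

*Step 3: extracting a code.* Let $E_0=\{\eta\in E:\ell=0\}$. Choose a set $I$ of state coordinates such that $\eta\mapsto\eta_I$ is an isomorphism from $E_0$ onto $\mathbb R^I$. Then $E_1=\{\eta\in E:\eta_I=0\}$ is a complement of $E_0$ in $E$, and $\ell$ maps it isomorphically onto $\mathbb R^m$.

Take the coordinates outside $I$ as symbols. Set $\eta_I=0$ in the equations of Step 1 and discard redundant ones. The remaining equations have solution space $E_1$. By Step 2 they form a local code, and $h_k\le d_k-m$. By Lemma 1, its type is feasible. Increasing $a_k$ and $h_k$ together until $h_k=d_k-m$ proves i). The equality in (2) then gives
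$$d=(P-1)m+a(\mathcal P).\tag{9}$$

In case ii), the linearized payoff equations give $\ell=D\phi^k\eta^k$. On $E_1$, the vector $\eta^k$ is supported on at most $a_k$ fixed coordinates, while $\ell$ ranges over $\mathbb R^m$. Hence all $a_k\ge m$, and (9) proves ii). ∎

### I. Proof of Proposition 3

For nonempty $R\subsetneq\mathcal P$, let $\partial R$ be the set of $v$ such that $N[v]$ meets both $R$ and its complement. Suppose that $q(\theta)$ and $q(\theta')$ agree at all providers in $\partial R$. Take $(x^k,q^k,\theta^k)$ from the first rest point for $k\in R$, and from the second for $k\notin R$.

Every provider sees the same data as in one of the two original rest points. The spliced point is therefore a rest point, and by exactness it satisfies (7). Comparing the three instances of (7) gives
$$\lambda(\theta)=\lambda(\theta'),\qquad\sum_{k\in R}B^kx^k(\theta)=\sum_{k\in R}B^kx^k(\theta').\tag{10}$$

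By the rank condition, the affine map $\theta\mapsto z=(\lambda,B^1x^1,\dots,B^{P-1}x^{P-1})$ is onto $\mathbb R^{Pm}$. Using an affine right inverse, regard $q$ as a Lipschitz function of $z$ on a closed ball. Applying (10) to singletons shows that this function is injective.

Its image has topological dimension $Pm$, and hence positive $Pm$-dimensional Hausdorff measure [17, Ch. VII]. By Rademacher's theorem and the area formula [18], $q$ has an injective derivative at some interior point $z_0$. We can thus choose a set $I$ of $(P-1)m$ state coordinates such that $\Psi(z)=(\lambda,q_I(z))$ has an invertible derivative at $z_0$. Let $a_v$ count the coordinates of provider $v$ outside $I$.

Suppose that $a(\partial R)<m$ for some $R$. The coordinates in $I$, together with those owned by $\partial R$, then number fewer than $Pm$. By the Borsuk–Ulam theorem, every small sphere around $z_0$ contains antipodal points $z_0\pm u$ at which all these coordinates agree. By (10), $\Psi(z_0+u)=\Psi(z_0-u)$. For small $u$, this contradicts the invertibility of $D\Psi(z_0)$.

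Hence $a(\partial R)\ge m$ for all $R$, which is (6) for $t=2$. This proves the first bound.

For any $a$ satisfying these cut inequalities, summing over the $t\ge2$ classes of a partition gives $\sum_{v:\pi_v\ge2}a_v\pi_v\ge mt$. Since $2(\pi_v-1)\ge\pi_v$ when $\pi_v\ge2$, the vector $2a$ satisfies (6). Thus $\tau_m\le2\tau_m^{\rm cut}$. ∎

### J. Proof of Theorem 1

Proposition 2 gives i) ⇒ ii), and iii) ⇒ i) is immediate.

Given ii), Lemma 2 provides a code for which (4) uses at most $d_k$ states at provider $k$. Fill the remaining positions with decoupled states $\dot z=-z$, adding $z^2/2$ to the storage function for each. Lemma 4, Proposition 1, and Lemma 6 i) then give iii). ∎

### K. Proof of Corollary 1

By (9), the formula for $d^*$ follows once we show that $a$ belongs to a feasible pair if and only if it satisfies (6). For a partition $R_1,\dots,R_t$, we have $\sum_ia(N[R_i])=\sum_va_v\pi_v$. Summing (2) over the classes therefore gives (6).

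The converse is the standard Dilworth truncation argument. Condition (6) implies $a(N[k])\ge m$ for all $k$, so $h=0$ satisfies the inequalities in (2). Choose a maximal nonnegative integer vector $h$ that satisfies them. Every provider lies in a tight set, so the maximal tight sets form a partition. For this partition,
$$h(\mathcal P)=\sum_va_v\pi_v-mt\ge a(\mathcal P)-m.$$
Hence $\mathcal P$ is tight and $(a,h)$ is feasible.

i) We have just seen that $\tau_m\ge m$. Put $a_v=m$ on a minimum vertex cover of a spanning tree, and $a_v=0$ elsewhere. The neighborhoods of the chosen nodes form a connected spanning hypergraph. It stays connected when the classes of a partition are contracted, which gives (6). By Kőnig's theorem, the size of the cover is the matching number of the tree, and this is at most $\lfloor P/2\rfloor$.

ii) Placing $m$ symbols at a node adjacent to all others satisfies (6), while any cut requires at least $m$ symbols. In a tree, the cut obtained by deleting an edge $uv$ requires $a_u+a_v\ge m$. Summing over a maximum matching gives $\tau_m^{\rm cut}\ge m\nu$, and the construction in i) attains this value.

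iii) Let $\alpha=\lceil m/\kappa\rceil$ and $a_k=\alpha$ for all $k$. Choose integers $0\le h_k\le\alpha$ with sum $P\alpha-m$. By $\kappa$-connectivity, every nonempty $R$ has $N[R]=\mathcal P$ or $|N[R]|\ge|R|+\kappa$. In either case (2) holds. For the lower bound, the partition into singletons has $\pi_v-1\le\kappa$, so (6) gives $\tau_m\ge m(P-1)/\kappa$. ∎

## REFERENCES

[1] J. Martinez-Piazuelo, C. Ocampo-Martinez, and N. Quijano, "Generalized Nash equilibrium seeking in a class of contractive population games over networks."

[2] M. J. Fox and J. S. Shamma, "Population games, stable games, and passivity," *Games*, vol. 4, 2013.

[3] S. Park, N. C. Martins, and J. S. Shamma, "From population games to payoff dynamics models: A passivity-based approach," in *Proc. IEEE CDC*, 2019.

[4] R. A. Freeman, P. Yang, and K. M. Lynch, "Stability and convergence properties of dynamic average consensus estimators," in *Proc. IEEE CDC*, 2006.

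[5] W. Li, L. Pavel, P. J. Antsaklis, and H. Lin, "On the convergence of discrete-time primal-dual algorithm for distributed GNE seeking," arXiv:2611.34757, 2026.

[6] S.-A. Yin, M. Hong, and N. Elia, "Fully distributed GNE algorithms for multi-robot placement without consensus on multipliers," arXiv:2608.29388, 2026.

[7] A. Sundararajan, B. Van Scoy, and L. Lessard, "A canonical form for first-order distributed optimization algorithms," arXiv:1809.08709, 2018.

[8] K. Mount and S. Reiter, "The informational size of message spaces," *Journal of Economic Theory*, vol. 8, pp. 161–192, 1974.

[9] T. Marschak and S. Reichelstein, "Network mechanisms, informational efficiency, and hierarchies," *Journal of Economic Theory*, vol. 79, 1998.

[10] M. S. Khan and N. H. Vaidya, "Testing equality under the local broadcast model," in *Proc. IEEE ISIT*, 2021.

[11] L. Esperet and J.-F. Raymond, "Multiparty equality in the local broadcast model," arXiv:2510.09143, 2025.

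[12] A. Frank, T. Király, and Z. Király, "On the orientation of graphs and hypergraphs," *Discrete Applied Mathematics*, vol. 131, 2003.

[13] O. Alrabiah, V. Guruswami, and R. Li, "Randomly punctured Reed–Solomon codes achieve list-decoding capacity over linear-sized fields," arXiv:2304.09445, 2023.

[14] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Transactions on Networking*, vol. 11, 2003.

[15] A. K. Chandra, M. L. Furst, and R. J. Lipton, "Multi-party protocols," in *Proc. ACM STOC*, 1983.

[16] N. Alon, K. Efremenko, and B. Sudakov, "Testing equality in communication graphs," arXiv:1605.01658, 2016.

[17] W. Hurewicz and H. Wallman, *Dimension Theory*. Princeton University Press, 1941.

[18] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
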